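\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\title{A short proof of the $\Gamma$-convergence theorem\\
for location problems with routing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Buttazzo, Guarino Lo Bianco and Oliviero which identifies the {\it main hub} of a location problem with routing cost. By the triangle inequality, the rescaled cost is bounded from below by a single weakly* continuous functional, independent of the small parameter, which equals the $\Gamma$-limit at the prescribed Dirac mass. No localization and no diagonal argument are needed. All positive exponents and all integrable densities of resources are covered.
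\end{abstract}

\section{Introduction}\label{sint}

In a location problem one places $N$ facilities in a region $\Omega\subset\R^d$ so that resources, spread with a density $\rho$, can be collected at the least cost. For large $N$ the facilities are described by a probability measure $\mu$ on $\Omega$, and the leading term of the cost is an explicit integral functional of $\mu$ (see for instance \cite{bjr02,gl00}).

Motivated by airfreight systems, Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo14} added a {\it routing cost}, paid for every pair of facilities. When this cost dominates, the optimal measures concentrate at one point, the {\it main hub}. The main result of \cite{bgo14}, also presented in \cite[Section 2.2]{gthesis}, is a $\Gamma$-convergence theorem which shows that the hub solves a Torricelli problem with explicit weight and exponent.

The delicate part is the lower bound with the sharp constant. In \cite{bgo14} a lemma on sequences with a singular limit, proved by a diagonal argument, provides open sets of vanishing volume which carry almost all the mass. Each measure is cut into two pieces along these sets, the routing cost is expanded, and the Young inequality is applied to the cross term. The limit is then taken with both the pieces and the domain of integration varying. We know of no other proof in the literature.

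Here this construction is replaced by the inequality
\be\label{etri}
|x-y|^q\ge\big(r(x)-r(y)\big)_+^q+\big(r(y)-r(x)\big)_+^q,\qquad r(x)=|x-x_0|,
\ee
where $t_+=\max\{t,0\}$. This is just the triangle inequality $|x-y|\ge|r(x)-r(y)|$. It charges each route to the endpoint which is farther from the hub $x_0$, and it is an equality for the routes that end at the hub.

The use of the Young inequality and the form of the recovery sequence come from \cite{bgo14}; we only regularize the latter, so that it has finite mass for all exponents (see Remark \ref{rreg}). Writing a symmetric difference as twice its positive part is a familiar device in probability, used for instance in the Efron--Stein inequality \cite[Section 3.1]{blm13}. The new point is that, applied to the distance from the hub, it gives the sharp lower bound directly.

Section \ref{spbm} fixes the notation, and Section \ref{sgam} contains the theorem and its proof. No result of the papers above is used in the proof.

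\section{Location and routing costs}\label{spbm}

Let $\Omega\subset\R^d$ be a nonempty compact set, and let $\PP(\Omega)$ be the compact metrizable space of probabilities on $\Omega$, with the weak* convergence. We fix $p,q>0$ and set
$$s=\frac pd\;,\qquad\alpha=\frac{s}{1+s}\;,\qquad\beta=\frac1{1+s}\;,\qquad A=(1+s)\Big(\frac2s\Big)^\alpha,$$
so that $\alpha+\beta=1$ and $\alpha=s\beta$. The density $\rho\ge0$ is a measurable function with $\rho^\beta\in L^1(\Omega)$. Since $\rho^\beta\le1+\rho$, every $\rho\in L^1(\Omega)$ is admissible.

For $\mu\in\PP(\Omega)$, let $u$ be the density of the absolutely continuous part of $\mu$. The location cost and the routing cost are
$$L(\mu)=\int_\Omega\frac{\rho}{u^s}\,dx,\qquad R(\mu)=\int_{\Omega\times\Omega}|x-y|^q\,d(\mu\otimes\mu),$$
where $a/0=+\infty$ for $a>0$ and $0/0=0$. The model of \cite{bgo14} asks to minimize $F_\eps=\eps L+R$, with $\eps>0$ proportional to $N^{-2-p/d}$. This is the same as minimizing the rescaled cost
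$$G_\eps(\mu)=\eps^{-\beta}F_\eps(\mu)=\eps^\alpha L(\mu)+\eps^{-\beta}R(\mu).$$

The two terms are balanced by the Young inequality: for all numbers $a,b,u\ge0$,
\be\label{eyoung}
\eps^\alpha\frac{a}{u^s}+2\eps^{-\beta}b\,u\ge A\,a^\beta b^\alpha,\qquad\hbox{with equality if $b>0$ and }u=\Big(\frac{s\eps a}{2b}\Big)^\beta.
\ee
Indeed, for $u>0$ call $X$ and $Y$ the two terms on the left. Then $X+Y\ge(X/\beta)^\beta(Y/\alpha)^\alpha=A\,a^\beta b^\alpha$, with equality when $Y=sX$. The case $u=0$ follows from the conventions.

\section{The $\Gamma$-convergence result}\label{sgam}

We define
$$H(\delta_{x_0})=A\int_\Omega\big(\rho(x)\big)^\beta|x-x_0|^{\alpha q}\,dx\qquad\hbox{for }x_0\in\Omega,$$
and $H(\mu)=+\infty$ if $\mu$ is not a Dirac mass.

\begin{thm}[\cite{bgo14}]\label{tmain}
As $\eps\to0$ the functionals $G_\eps$ $\Gamma$-converge to $H$ on $\PP(\Omega)$. That is, for every $\mu\in\PP(\Omega)$:
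\begin{itemize}
\item[i)] there exist $\mu_\eps\rightharpoonup\mu$ with $\limsup_{\eps\to0}G_\eps(\mu_\eps)\le H(\mu)$;
\item[ii)] whenever $\mu_\eps\rightharpoonup\mu$, we have $\liminf_{\eps\to0}G_\eps(\mu_\eps)\ge H(\mu)$.
\end{itemize}
\end{thm}

If $\mu$ is not a Dirac mass, then i) is trivial and $R(\mu)>0$. Since $\mu_\eps\rightharpoonup\mu$ implies $\mu_\eps\otimes\mu_\eps\rightharpoonup\mu\otimes\mu$, we get $G_\eps(\mu_\eps)\ge\eps^{-\beta}R(\mu_\eps)\to+\infty$, which is ii). From now on $\mu=\delta_{x_0}$ and $r(x)=|x-x_0|$.

\subsection{The $\Gamma$-limsup inequality}\label{glimsup}

Following the equality case of \eqref{eyoung}, we set
$$w_\eps=r^q+\eps^{1/3},\qquad u_\eps=\Big(\frac{s\eps\rho}{2w_\eps}\Big)^\beta,\qquad m_\eps=\int_\Omega u_\eps\,dx.$$
Since $w_\eps\ge\eps^{1/3}$ we have $m_\eps=O(\eps^{2\beta/3})$. Hence $\mu_\eps=u_\eps\,dx+(1-m_\eps)\delta_{x_0}$ is a probability for small $\eps$, it tends to $\delta_{x_0}$, and
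$$R(\mu_\eps)\le2\int_\Omega w_\eps u_\eps\,dx+(\diam\Omega)^q\,m_\eps^2.$$
By the equality in \eqref{eyoung}, with $a=\rho$ and $b=w_\eps$,
$$G_\eps(\mu_\eps)\le A\int_\Omega\rho^\beta w_\eps^\alpha\,dx+O(\eps^{\beta/3}).$$
The right-hand side tends to $H(\delta_{x_0})$, because $w_\eps\to r^q$ uniformly. This proves i).

\subsection{The $\Gamma$-liminf inequality}\label{gliminf}

For any $\nu\in\PP(\Omega)$, whose absolutely continuous part has density $u$, we set
$$W_\nu(x)=\int_\Omega\big(r(x)-r(y)\big)_+^q\,d\nu(y).$$
Integrating \eqref{etri} with respect to $\nu\otimes\nu$ gives $R(\nu)\ge2\int_\Omega W_\nu\,d\nu\ge2\int_\Omega W_\nu\,u\,dx$. Therefore, by \eqref{eyoung},
\be\label{ekey}
G_\eps(\nu)\ge\int_\Omega\Big[\eps^\alpha\frac{\rho}{u^s}+2\eps^{-\beta}W_\nu\,u\Big]\,dx\ge A\int_\Omega\rho^\beta\,W_\nu^\alpha\,dx.
\ee
If $\mu_\eps\rightharpoonup\delta_{x_0}$, then $W_{\mu_\eps}(x)\to r(x)^q$ for every $x$, because the integrand defining $W_\nu(x)$ is continuous in $y$. Inequality \eqref{ekey} and the Fatou lemma give ii), and the theorem is proved.\qed

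\subsection{The main hub}\label{shub}

The position of the hub follows by the usual argument on convergence of minima (see \cite{dm93}), which we recall for completeness.

\begin{coro}\label{chub}
We have $\eps^{-\beta}\inf F_\eps\to\min H$. If $G_\eps(\mu_\eps)\le\inf G_\eps+o(1)$, in particular if $\mu_\eps$ minimizes $F_\eps$, then every weak* limit point of $(\mu_\eps)$ as $\eps\to0$ is a Dirac mass $\delta_{x_0}$, where $x_0$ minimizes over $\Omega$ the quantity
$$\int_\Omega\big(\rho(x)\big)^{d/(d+p)}|x-x_0|^{pq/(d+p)}\,dx.$$
\end{coro}

\begin{proof}
By i) we have $\limsup_{\eps\to0}(\inf G_\eps)\le\inf H<+\infty$. Let $(\mu_\eps)$ be as in the statement. By compactness, every sequence $\eps\to0$ has a subsequence along which $\mu_\eps$ converges to some $\mu$. Along any such subsequence, ii) gives
$$\inf H\le H(\mu)\le\liminf G_\eps(\mu_\eps)\le\limsup G_\eps(\mu_\eps)\le\inf H.$$
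Thus $\mu$ minimizes $H$, hence is a Dirac mass, and $\inf G_\eps\to\min H$.
\end{proof}

\begin{rem}\label{rreg}
The recovery sequence of \cite{bgo14} is the one above with $r^q$ in place of $w_\eps$. If $\rho$ is bounded away from zero near an interior point $x_0$ and $q\ge d+p$, its density $(s\eps\rho/(2r^q))^\beta$ is not integrable. This happens for $d=p=1$ and $q=2$, the exponents of the first simulation in \cite{bgo14}. The term $\eps^{1/3}$ serves only to remove this difficulty.
\end{rem}

\begin{rem}
The assumption $\rho^\beta\in L^1(\Omega)$ is the weakest one under which the problem is meaningful. If $L(\mu)$ is finite for some probability $\mu$, the H\"older inequality gives $\int_\Omega\rho^\beta\,dx\le L(\mu)^\beta\big(\int_\Omega u\,dx\big)^\alpha<+\infty$.
\end{rem}

\section{Conclusions}\label{sconc}

Applying \eqref{eyoung} directly to the full potential $\int_\Omega|x-y|^q\,d\nu(y)$ only gives the lower bound $2^{-\alpha}H$. The reason is that half of the routing cost of the recovery sequence is then charged to the hub, which the Lebesgue measure does not see. The sets of vanishing volume in \cite{bgo14} serve to recover this half. With the one-sided potential $W_\nu$ nothing is charged to the hub, since $W_\nu(x_0)=0$. The sharp constant then appears already in \eqref{ekey}, which holds for every $\eps$ and every measure, and the passage to the limit needs only the definition of weak* convergence and the Fatou lemma.

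\end{document}
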